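# Fourier Transforms for Directed Integral Operators: Sharp Tradeoffs between Stability, Fidelity and Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial filters of a self-adjoint integral operator are diagonal in an orthonormal Fourier basis. For directed models such as digraphons, no such basis exists in general. We determine how well conditioned a substitute can be, when the shift may be changed by $\delta$ and must then be diagonal up to an error $\rho$. All bounds are independent of dimension, spectral gaps and smoothness. If the shift is left unchanged, every compact contraction has such a transform, and the optimal worst-case condition number is $\exp\Theta(\rho^{-2})$. If $0<\delta\le\rho$ and $\delta$ is not exponentially small, it is $1/(\delta\rho)$ up to logarithms. This is an uncertainty principle between stability, fidelity to the model, and frequency resolution. For digraphons the costs are smaller. Up to logarithmic factors, the unchanged shift requires a log-condition number $1/\rho$, and a change of size $\delta$ gives an exact eigenbasis with condition number $1/\delta$. Neither order can be improved.

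## I. Introduction

In algebraic signal processing, a Fourier transform is a change of coordinates that decomposes the action of all filters at once [2]. When filters are polynomials in a self-adjoint integral operator, the spectral theorem supplies it. Parada-Mayorga, Ribeiro and Bazerque [1] use this fact to represent filters in reproducing kernel Hilbert spaces (RKHS), where box products of symbols become products of eigenvalues.

Directed networks are the main case that this theory does not cover. For a digraphon $W$, the proposal of [1, Thm. 4] is to use the eigenfunctions of $T_WT_W^*$. These are orthonormal, but filters $p(T_W)$ need not be close to diagonal in them. The eigenfunctions of $T_W$ itself may be incomplete or nearly parallel. This leads to the question studied here: *does every directed integral operator have a stable Fourier transform, and how stable can it be?*

Two approaches are known for $n\times n$ matrices. The first keeps the shift and tolerates a residual $\rho$ in the Fourier domain. Rescaling a Schur form does this with a condition number of order $\rho^{-(n-1)}$, and Domingos and Moura [3] optimize the tradeoff numerically. The second changes the shift, as Seifert and Püschel [4] do by adding edges. Proving a conjecture of Davies [5], Banks, Kulkarni, Mukherjee and Srivastava [6] showed that a change of relative size $\delta$ gives condition number $4n^{3/2}(1+1/\delta)$. Real and deterministic perturbations are treated in [7], [8], and stable block diagonalization goes back to Demmel [10]. These bounds grow with $n$, so they do not apply uniformly to integral operators. The question of dimension-free bounds was raised by Davidson, Herrero and Salinas [9]; see [6, Sec. 5].

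We treat both approaches in one framework. The main contributions are the following.

**(C1)** *Balanced inner products.* Every contraction has self-commutator at most $\varepsilon$ in an equivalent inner product of distortion at most $e^{2/\varepsilon}$. No filter gains norm (Theorem 1).

**(C2)** *Transforms of the unchanged shift.* The optimal condition number over compact contractions is $\exp\Theta(\rho^{-2})$ (Theorem 2).

**(C3)** *An uncertainty principle.* After a change of size $\delta$, the optimal condition number is $1/(\delta\rho)$ up to logarithms. It is attained by a decomposition into exactly invariant subbands (Theorem 3).

**(C4)** *Digraphons.* We find both costs for digraphons, up to logarithms (Theorem 4).

**Organization.** Section II defines the transforms. Section III treats the unchanged shift, and Section IV treats perturbed shifts and digraphons. Section V discusses the scope of the results. Proofs are in the supplementary material.

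## II. Fourier Transforms with Directed Integral Operators

Hilbert spaces are complex and separable. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $s_j$ for singular values in decreasing order. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

A symbol $W\in L_2([0,1]^2)$ defines the compact operator
$$T_Wf(u)=\int_0^1W(u,v)f(v)\,dv .$$
It is a *digraphon* if $0\le W\le1$, and then $\|T_W\|_F\le1$. The box product $W_1\square W_2$ is the symbol of $T_{W_1}T_{W_2}$.

**Definition 1.** A *$(\delta,\rho)$-Fourier transform* of an operator $T$ is a bounded invertible map $S$ onto $\ell_2$ or $\mathbb C^n$ for which there are an operator $B$ and a diagonal operator $\Lambda$ with
$$\|B-T\|\le\delta,\qquad \|SBS^{-1}-\Lambda\|\le\rho .$$
Its condition number is $\|S\|\|S^{-1}\|$, and $\kappa_T(\delta,\rho)$ is the infimum of these numbers. We set
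$$\kappa(\delta,\rho)=\sup_{T\text{ compact},\ \|T\|\le1}\kappa_T(\delta,\rho),\qquad \kappa_{\rm dg}(\delta,\rho)=\sup_{W\text{ digraphon}}\kappa_{T_W}(\delta,\rho).$$

The modes $\varphi_i=S^{-1}e_i$ form a Riesz basis with dual basis $\psi_i=S^*e_i$. The condition number measures the failure of Parseval's identity. We call $\delta$ the *fidelity* and $\rho$ the *resolution*. For a filter $p(t)=\sum h_rt^r$, telescoping gives
$$\|p(B)-p(T)\|\le L_p\delta,\qquad \|Sp(B)S^{-1}-p(\Lambda)\|\le L_p\rho ,$$
where $L_p=\sum r|h_r|R^{r-1}$ and $R$ bounds the norms of $T$, $B$, $SBS^{-1}$ and $\Lambda$. One transform therefore serves all filters.

**Example 1.** Split $[0,1]$ into equal intervals $I_1,\dots,I_k$, and let $W$ be the indicator of $\bigcup_{j<k}I_j\times I_{j+1}$. The functions $\mathbf 1_{I_j}$ are eigenfunctions of $T_WT_W^*$. However, $T_W\mathbf 1_{I_{j+1}}=\mathbf 1_{I_j}/k$, so the shift is purely off-diagonal in these modes.

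We use three published results.

- **(F1)** [11] Every square matrix $X$ is within $C\|[X,X^*]\|^{1/2}$ of a normal matrix. This is the optimal form of Lin's theorem.
- **(F2)** [12, Thm. 9.1] If $\pi$ is a unital completely bounded homomorphism from an operator algebra into the operators on a Hilbert space, then $S\pi(\cdot)S^{-1}$ is contractive for some $S$ with condition number $\|\pi\|_{cb}$.
- **(F3)** [13] If $T$ is Hilbert–Schmidt and $z$ is at distance $d>0$ from its spectrum, then $\|(z-T)^{-1}\|\le d^{-1}\exp\big(\frac12+\frac{\|T\|_F^2}{2d^2}\big)$.

## III. Fourier Transforms of the Unchanged Shift

### A. Balanced Inner Products

We first change only the way in which signal energy is measured.

**Theorem 1.** *Let $T$ be any operator with $\|T\|\le1$, and let $\varepsilon>0$. There is an invertible $S$ in the unital $C^*$-algebra generated by $T$ such that $X=STS^{-1}$ satisfies*
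$$\|[X,X^*]\|\le\varepsilon,\qquad \|S\|\|S^{-1}\|\le e^{2/\varepsilon},$$
*and $\|p(X)\|\le\|p(T)\|$ for every polynomial $p$.*

*Proof.* See Appendix A.

The map $S$ solves an explicit differential equation, so it is equivariant under relabelings of the domain. The equation is not new. It is the continuous form of Eberlein's norm-reducing similarities [14], and it is a moment-map flow studied for matrices in [15]. What we add is a dimension-free rate in operator norm, obtained by an operator version of Bernstein's maximum principle argument for the heat equation.

### B. The Optimal Condition Number

**Theorem 2.** *For $0<\rho\le1/4$,*
$$\exp(c\rho^{-2})\le\kappa(0,\rho)\le\exp(C\rho^{-2}).$$

*Proof.* See Appendix B.

Thus every signal model with a compact shift is exactly isomorphic to one with an almost diagonal shift. The price depends only on the resolution. The lower bound shows that no algorithm that preserves the shift can avoid an exponential price.

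## IV. Stability–Fidelity–Resolution Tradeoffs

### A. An Uncertainty Principle

A small change of the shift reduces the price from exponential to polynomial.

**Theorem 3.** *(a) For $\delta,\rho\in(0,1]$,*
$$\kappa(\delta,\rho)\le\frac{C}{\delta\rho}\log^2\frac2{\delta\rho}.$$
*The transform can be chosen so that $SBS^{-1}$ is an orthogonal direct sum of $O(\rho^{-2})$ blocks, each within $\rho$ of a scalar.*

*(b) If $0<\delta\le\rho\le c$ and $\rho^2\log(1/\rho)\log(1/\delta)\le c$, then*
$$\kappa(\delta,\rho)\ge\frac{c}{\delta\rho\,\log(1/\rho)} .$$
*This bound is witnessed by an integral operator of finite rank.*

*Proof.* See Appendices C–E.

Up to logarithms, the worst case obeys
$$\text{condition number}\times\text{fidelity}\times\text{resolution}\approx1 .$$
In particular $\kappa(\delta,\delta)=\delta^{-2+o(1)}$. Part (a) gives a critically sampled filter bank whose subbands are exactly invariant under every filter $p(B)$. A restriction on $\delta$ in part (b) is necessary, since by Theorem 2 the conclusion fails when $\delta\le\exp(-C\rho^{-2})$.

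The operator $B$ maximizes an averaged log-determinant. Log-determinants appear in random regularization in [16], and the passage from resolvent level sets to eigenvalue conditioning is used in [6]. Maximizing, instead of sampling, makes the resolvent bounds hold for all signals at once.

### B. Implications for Digraphons

**Theorem 4.** *(a) For $0<\rho\le c$,*
$$\frac c\rho\le\log\kappa_{\rm dg}(0,\rho)\le\frac C\rho\sqrt{\log(2/\rho)} .$$
*(b) For $0<\delta\le1$,*
$$\frac{c}{\delta\log(2/\delta)}\le\kappa_{\rm dg}(\delta,0)\le\frac{15}\delta\sqrt{\log(1+4/\delta^2)} .$$
*Both upper bounds hold for every symbol with $\|W\|_{L_2}\le1$.*

*Proof.* See Appendix F.

In part (b) the diagonalization is exact and $B$ has finite rank. Its symbol $W_\delta$ satisfies
$$p\big(W_\delta^{\square}\big)(u,v)=\sum_ip(\lambda_i)\,\varphi_i(u)\,\overline{\psi_i(v)}\qquad\text{whenever }p(0)=0 .$$
This is a directed counterpart of the box-product formula in [1, Thm. 6]. By construction, the modes with $\lambda_i\ne0$ lie in $\operatorname{ran}T_W+\operatorname{ran}T_W^*$, which is the RKHS with kernel $W\square W^*+W^*\square W$.

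## V. Discussion and Conclusions

Every compact shift has a Fourier transform whose quality depends only on the prescribed accuracies. Ignoring logarithmic factors, the optimal costs are as follows.

| Shift | Unchanged | Changed by $\delta$ |
|---|---|---|
| Compact contraction | $\log\kappa\approx\rho^{-2}$ | $\kappa\approx1/(\delta\rho)$ for $\delta\le\rho$ |
| Digraphon | $\log\kappa\approx\rho^{-1}$ | $\kappa\approx1/\delta$ with $\rho=0$ |

The results have three limitations. First, we do not determine the logarithmic factors in Theorems 3 and 4. Second, we do not determine the order of $\kappa(\delta,\rho)$ when $\rho\ll\delta$. For that range, including the case $\rho=0$ of [9], Theorem 3 gives the lower bound $c\,\delta^{-2}/\log(1/\delta)$ for small $\delta$. Third, the perturbed shift is the solution of a nonconvex problem, and its symbol may be complex. Computing it efficiently, or keeping it nonnegative, would require further ideas.

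# Supplementary Material: Proofs

## A. Proof of Theorem 1

Solve
$$\dot S=-MS,\quad S_0=I,\qquad\text{where } X=STS^{-1},\quad M=[X,X^*].$$
This is a locally Lipschitz equation in the invertible elements of the $C^*$-algebra generated by $T$ and $I$. Define
$$\mathcal L_tU=[X,[X^*,U]]+[X^*,[X,U]] .$$
If $X=X_1+iX_2$ with $X_j$ self-adjoint, then $\mathcal L_t=2\sum_j\operatorname{ad}_{X_j}^2$.

For $h>0$, each map $\exp(-h\operatorname{ad}_{X_j}^2)$ is a Gaussian average of unitary conjugations. The propagator of $\dot U=-\mathcal L_tU$ is a limit of products of such maps. It is therefore unital, positive and contractive. By Duhamel's formula, a self-adjoint family with $\dot U\le-\mathcal L_tU$ and $U_0\le I$ satisfies $U_t\le I$.

Direct differentiation gives
$$\dot X=[X,M]=-\mathcal L X,\qquad \dot M=-\mathcal LM .$$
The product rule for $\mathcal L$ is
$$\mathcal L(UV)=(\mathcal LU)V+U(\mathcal LV)+2[X,U][X^*,V]+2[X^*,U][X,V].$$
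Since $[X^*,M]=-[X,M]^*$, it follows that
$$(\partial_t+\mathcal L)(X^*X)=-2M^2,\qquad(\partial_t+\mathcal L)(M^2)\le0 .$$
Hence $U=X^*X+2tM^2$ satisfies $(\partial_t+\mathcal L)U\le0$, and so $U_t\le I$. This gives
$$\|M_t\|\le(2t)^{-1/2},\qquad\|S_t^{\pm1}\|\le\exp\int_0^t\|M_s\|\,ds\le e^{\sqrt{2t}} .$$
In particular the solution exists for all $t$. Take $t=1/(2\varepsilon^2)$.

Finally, $Y=p(X)$ commutes with $X$. The Jacobi identity gives $\mathcal LY=[M,Y]=-\dot Y$, so $\|Y_t\|\le\|Y_0\|$. ∎

## B. Proof of Theorem 2

*Upper bound.* Take $X$ from Theorem 1. It is a compact contraction, so $\|X-PXP\|\le\varepsilon$ for some finite-rank orthogonal projection $P$. The self-commutator of $PXP$ has norm at most $5\varepsilon$. By (F1), $X$ is within $\varepsilon+C\sqrt\varepsilon$ of a normal operator of finite rank. Take $\varepsilon=c\rho^2$, and compose $S$ with a unitary that diagonalizes this normal operator.

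The lower bound uses the following lemma.

**Lemma 1.** *Let $x_1,\dots,x_{k+1}$ be orthonormal, with $Tx_1=0$ and $Tx_{j+1}=ax_j$ for some $a>0$. Then $\kappa_T(0,\rho)\ge\big(a/(2\rho\sqrt k)\big)^k$.*

*Proof.* Let $X=STS^{-1}=\Lambda+E$ with $\|E\|\le\rho$. Let $P_j$ be the orthogonal projection onto the invariant subspace spanned by $Sx_1,\dots,Sx_j$. Normality of $\Lambda$, followed by invariance, gives
$$\|P_j\Lambda(I-P_j)\|_F=\|(I-P_j)\Lambda P_j\|_F=\|(I-P_j)EP_j\|_F\le\rho\sqrt j .$$
Hence $\|P_jX(I-P_j)\|_F\le2\rho\sqrt j$.

In the Gram–Schmidt basis of $Sx_1,\dots,Sx_{k+1}$, the restriction of $X$ is strictly upper triangular. Its superdiagonal entries have modulus at most $2\rho\sqrt k$. The only nonzero entry of its $k$-th power is their product. Therefore
$$a^k=\|T^kx_{k+1}\|\le\|S\|\|S^{-1}\|(2\rho\sqrt k)^k .\qquad∎$$

Apply Lemma 1 to a Jordan block, with $a=1$ and $k=\lfloor1/(16\rho^2)\rfloor$. This gives $\kappa(0,\rho)\ge2^k$. ∎

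## C. A Variational Lemma

**Lemma 2.** *Let $A$ be an $n\times n$ matrix and $\delta>0$. Let $\mu$ be a compactly supported probability measure on $\mathbb C$ with finite continuous logarithmic potential. There is $B$ with $\|B-A\|\le\delta$ and the following property. For all $n\times k$ matrices $X,Y$ with $\|X\|_F=\|Y\|_F=1$, the function $g(z)=Y^*(z-B)^{-1}X$ satisfies*
$$\mu\{j\,s_j(g)>t\}\le\frac{2e^4}{\delta^2t^2}\qquad(1\le j\le k,\ t>0).\tag{1}$$
*When $k=1$, it also satisfies*
$$\int\log_+(r|g|)\,d\mu\le\frac{2r^2}{\delta^2}\qquad(r>0).\tag{2}$$

*Proof.* Let $B$ maximize
$$\int\log|\det(z-B)|\,d\mu(z)-\frac2{\delta^2}\|B-A\|_F^2 .$$
A maximizer exists, because the first term is continuous and grows logarithmically. Comparing $B$ with $B+Z$, where $Z=XGY^*$, gives
$$\int\log|\det(I-Gg)|\,d\mu\le\frac2{\delta^2}\Big(\|Z\|_F^2+2\operatorname{Re}\operatorname{tr}\big((B-A)^*Z\big)\Big).\tag{3}$$

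*Rank one.* Let $k=1$, $G=re^{i\theta}$ and $b=X^*(B-A)Y$. The right side of (3) minus the left side is a nonnegative function of $\theta$. By Jensen's formula its mean is $2r^2/\delta^2-\int\log_+(r|g|)\,d\mu$. This proves (2).

For every $w\in\mathbb C$, the first Fourier coefficient of $\log|1-we^{i\theta}|$ has modulus $\frac12\min(|w|,|w|^{-1})\le\frac12$. The first Fourier coefficient of a nonnegative function is bounded by its mean. Hence
$$\frac{2r|b|}{\delta^2}\le\frac{2r^2}{\delta^2}+\frac12 .$$
Taking $r=\delta/2$ gives $|b|\le\delta$. The unit vectors were arbitrary, so $\|B-A\|\le\delta$.

*Higher rank.* Take $G=\sigma\Gamma$, where $\Gamma$ has independent standard complex Gaussian entries. The right side of (3) has mean $2\sigma^2/\delta^2$.

Fix $z$. By unitary invariance of $\Gamma$ we may assume that $g(z)=\operatorname{diag}(s_1,\dots,s_k)$. The function $\log|\det(I-\sigma\Gamma g)|$ is subharmonic in each entry of $\Gamma$. Setting entries to zero therefore cannot increase its mean. In particular, the mean is nonnegative.

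Now keep only the leading $j\times j$ block $\Gamma_j$. Average over a common phase of $\Gamma_j$, and bound the result below by the logarithm of the modulus of the leading coefficient. The mean is then at least
$$j\log(\sigma s_j)+\mathbb E\log|\det\Gamma_j| .$$
The variable $|\det\Gamma_j|^2$ is distributed as a product of Gamma variables with shapes $i=1,\dots,j$, whose logarithms have means at least $\log i-1$. So $\mathbb E\log|\det\Gamma_j|\ge j\log(\sqrt j/e)$. Averaging (3) gives
$$\int j\log_+\!\big(\sigma\sqrt j\,s_j(g)/e\big)\,d\mu\le\frac{2\sigma^2}{\delta^2}.$$
The choice $\sigma=e^2\sqrt j/t$ proves (1). ∎

We will also use one elementary inequality. Identify unit vectors $\xi,\eta\in\mathbb C^k\otimes\mathbb C^n$ with $n\times k$ matrices $X,Y$ of Hilbert–Schmidt norm one. Then
$$|\langle(F\otimes R)\xi,\eta\rangle|=\Big|\sum_{a,b}F_{ab}(Y^*RX)_{ab}\Big|\le\|F\|\,\|Y^*RX\|_1 .\tag{4}$$

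## D. Proof of Theorem 3(a)

A compact contraction is within $\delta/2$ of $A\oplus0$, where $A$ is a contractive matrix. A transform of $A$, normalized by $\|S^{-1}\|=1$, extends to the zero summand by a unitary without changing its condition number. After renaming $\delta$, it suffices to treat $A$.

Split $[-3,3]^2$ into squares $Q_d$ with centers $d$ and side $h=6/\lceil6/\rho\rceil$. Apply Lemma 2 with the probability measure
$$\mu=\frac h{144}\sum_d(\text{arc length on }\partial Q_d).$$
Write $R(z)=(z-B)^{-1}$ and $\ell=\log(2/(\delta\rho))$. The spectrum of $B$ lies in $|z|\le2$.

*Step 1: a bound on the grid.* Suppose that $\|R(z_0)\|=H\ge1$ at a point $z_0$ of the grid lines. Choose unit vectors with $|y^*R(z_0)x|=H$. By the Neumann series, $|y^*R(z)x|\ge H/2$ for $|z-z_0|\le1/(3H)$. This disc has $\mu$-measure at least $ch/H$. Then (1) gives
$$H\le H_0:=C/(\delta^2\rho).$$
Thus $\|R\|\le H_0$ on the grid, and no eigenvalue lies on it.

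*Step 2: a trace-norm bound.* Let $\|X\|_F=\|Y\|_F=1$. Write $X=\sum_{p\ge0}X_p$, where $X_p$ collects the terms of the singular value decomposition with indices in $[2^p,2^{p+1})$. Put $a_p=2^{p/2}\|X_p\|$. Then $\|X_p\|_F\le a_p$ and $\sum a_p^2\le2$. Define $Y_q$ and $b_q$ in the same way.

The function $g_{pq}=Y_q^*RX_p$ has rank at most $m=2^{\min(p,q)}$. Integrating (1) and using Step 1,
$$\int s_j(g_{pq})\,d\mu\le a_pb_q\min\Big\{\frac C{\delta j},\ H_02^{-(p+q)/2}\Big\}.$$
Sum over $j\le m$. We may use the second bound for all $j$, or use it only for $j\le m/H_0$ and the first bound for the rest. This gives
$$\int\|g_{pq}\|_1\,d\mu\le a_pb_q\min\big\{H_02^{-|p-q|/2},\ C\ell/\delta\big\}.$$
For fixed $p$, the sum of the last minimum over $q$ is $O(\ell^2/\delta)$. By symmetry and the Schur test,
$$\int\|Y^*RX\|_1\,d\mu\lesssim\ell^2/\delta .\tag{5}$$

*Step 3: the transform.* Let $\mathcal A$ be the algebra of families $f=(f_d)$, where $f_d$ is continuous on $Q_d$ and holomorphic in its interior. Give it the supremum norm. The holomorphic functional calculus defines a unital homomorphism
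$$\pi(f)=\sum_d\frac1{2\pi i}\oint_{\partial Q_d}f_d(z)R(z)\,dz .$$
By (4) and (5), $\|\pi\|_{cb}\lesssim\ell^2/(\delta\rho)$. Take $S$ from (F2).

Let $P_d$ be the Riesz projection of $B$ for $Q_d$. The operators $SP_dS^{-1}$ are contractive idempotents, so they are orthogonal projections. They sum to $I$ and commute with $SBS^{-1}$. Since $|z-d|\le\rho$ on $Q_d$, contractivity also gives $\|S(B-d)P_dS^{-1}\|\le\rho$. An orthonormal basis adapted to these projections completes the proof. ∎

## E. Proof of Theorem 3(b)

We construct an operator with many nearly parallel eigenvectors at separated frequencies, and show that a small perturbation cannot remove most of them.

*Step 1: the operator.* Let $L=\log(1/\rho)$, $h=C_0\rho\sqrt L$ and $\gamma=C_0\delta$, where $C_0$ is a large absolute constant. The implied constants in (6)–(9) do not depend on $C_0$. Put
$$\mathcal D=\{h(a+ib):a,b\in\mathbb Z,\ 1\le a,b\le1/(4h)\},\qquad M=|\mathcal D| .$$
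Once $C_0$ is fixed, the hypotheses with small $c$ give $\gamma\le1$, $M\asymp h^{-2}$ and $M\ge C\log(1/\delta)$, with $C$ as large as needed.

Let $\sigma$ be normalized arc length on the unit circle. Let $\nu$ be normalized arc length on the union of the circles $|z-d|=h/4$, $d\in\mathcal D$. Define
$$\mathcal H=\operatorname{span}\{(z-d)^{-1}:d\in\mathcal D\}\subset L_2(\sigma+\gamma^2\nu).$$
For $g\in\mathcal H$ put $g_\infty=\lim_{z\to\infty}zg(z)=\int zg\,d\sigma$, so that $|g_\infty|\le\|g\|$. The operator
$$Ag=zg-g_\infty$$
maps $\mathcal H$ to itself, and $\|A\|\le3$.

Let $S$ be a $(\delta,\rho)$-Fourier transform of $A/3$, normalized so that $\|x\|\le\|Sx\|\le\kappa\|x\|$. There are then $B=A+E$ and a diagonal $\Lambda$ with
$$\|E\|\le3\delta,\qquad\|SBS^{-1}-\Lambda\|\le3\rho .$$
Extend $E$ by zero on $\mathcal H^\perp$.

*Step 2: three estimates.* Let $N$ be multiplication by $z$ on $L_2(\sigma+\gamma^2\nu)$. Let $D_d$ be the disc $|\zeta-d|\le h/8$. For $\zeta\in D_d$ we have $|\zeta|\le1/2$, and $R_\zeta=(\zeta-N)^{-1}$ has norm at most $8/h$. For a scalar or vector function $F$, write
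$$\mathcal N(F)^2=\frac1M\sum_d\sup_{\zeta\in\partial D_d}\|F(\zeta)\|^2 .$$
The lattice estimate $\sum_{d:|z-d|\ge h/4}|z-d|^{-2}\lesssim L/h^2$, valid for all $z$, gives
$$\mathcal N(R_\zeta x)\lesssim\sqrt L\,\|x\| .\tag{6}$$
Let $e_j=z^{-j-1}\mathbf 1_{|z|=1}$ for $j\ge0$. These functions are orthonormal. Splitting $(\zeta-z)^{-1}$ between the unit circle and the small circles, the same estimate gives
$$R_\zeta\mathbf 1=-\sum_j\zeta^je_j+k_\zeta,\qquad\|k_\zeta\|\lesssim\gamma\sqrt L .\tag{7}$$
For $g\in\mathcal H$, apply Cauchy's formula to $(z-d)g(z)$ on $|z-d|=h/4$. This gives
$$\mathcal N(g(\zeta))\lesssim\frac{\|g\|}\gamma,\qquad\text{and hence}\qquad\sup_{\partial D_d}|g|\lesssim\frac{\|g\|}{\gamma h}.\tag{8}$$

*Step 3: eigenvectors of $B$.* For large $C_0$ we have $\|R_\zeta E\|\le1/2$. We can therefore define
$$u_\zeta=(\zeta-N-E)^{-1}\mathbf 1,\qquad f_\zeta=Eu_\zeta\in\mathcal H,\qquad t_\zeta=u_\zeta+\sum_j\zeta^je_j .$$
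From $u_\zeta=R_\zeta(\mathbf 1+f_\zeta)$ and (7),
$$t_\zeta=k_\zeta-\sum_j\zeta^jR_\zeta Ee_j+R_\zeta Et_\zeta .$$
By (6), $\mathcal N(t_\zeta)\lesssim\gamma\sqrt L$. Since $f_\zeta=-\sum_j\zeta^jEe_j+Et_\zeta$, the two bounds in (8) give
$$\mathcal N\big(f_\zeta(\zeta)\big)\lesssim\frac\delta\gamma+\frac{\delta\sqrt L}h\le\frac2{C_0}.\tag{9}$$
Take $C_0$ so large that the left side is at most $1/2$. By Markov's inequality, at least $M/2$ points $d$ are *good*, meaning that $|f_\zeta(\zeta)|<1$ and $\|t_\zeta\|\lesssim\gamma\sqrt L$ on $\partial D_d$. The second bound extends to $D_d$ by the maximum principle.

Let $d$ be good. The function $(\zeta-d)(1+f_\zeta(\zeta))$ is holomorphic on $D_d$. By Rouché's theorem it has a zero $\lambda_d$ there. Write $u_d,f_d,t_d$ for the vectors at $\zeta=\lambda_d$. Then
$$u_d(z)=\frac{1+f_d(z)}{\lambda_d-z}.$$
If $\lambda_d\neq d$, the numerator vanishes at $\lambda_d$. If $\lambda_d=d$, then $f_d$ has no pole at $d$. In both cases $u_d\in\mathcal H$ and $(u_d)_\infty=-1$. Hence $Au_d=zu_d+1=\lambda_du_d-f_d$, which says that
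$$Bu_d=\lambda_du_d .$$

*Step 4: near orthogonality after the transform.* Put $\beta_d=\|Su_d\|$ and $w_d=Su_d/\beta_d$. Then $\|(\Lambda-\lambda_d)w_d\|\le3\rho$. Let $\Pi_d$ be the spectral projection of $\Lambda$ for the disc $|z-d|<h/2$. For every $y$, the lattice estimate gives
$$\sum_d|\langle(I-\Pi_d)w_d,y\rangle|^2\le9\rho^2\|y\|^2\sup_z\sum_{d:|z-d|\ge h/2}|z-\lambda_d|^{-2}\le\frac{\|y\|^2}{16},$$
provided $C_0$ is large. The vectors $\Pi_dw_d$ are orthogonal, with norms in $[3/4,1]$. Therefore, for coefficients supported on the good points,
$$\tfrac12\|a\|_2\le\Big\|\sum_da_dw_d\Big\|\le2\|a\|_2 .\tag{10}$$

*Step 5: two test signals.* Let $\beta$ be a median of the $\beta_d$. Let $\mathcal D_-$ and $\mathcal D_+$ be the sets of good points with $\beta_d\le\beta$ and $\beta_d\ge\beta$, respectively. Each has at least $M/4$ elements. Since $(u_d)_\infty=-1$, (10) gives
$$|\mathcal D_-|\le\Big\|\sum_{\mathcal D_-}u_d\Big\|\le\Big\|\sum_{\mathcal D_-}\beta_dw_d\Big\|\le2\beta|\mathcal D_-|^{1/2}.$$
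Thus $\beta\ge\sqrt M/4$.

Next consider the vectors $a\in\mathbb C^{\mathcal D_+}$ with $\sum_da_d\lambda_d^j=0$ for $0\le j<q:=\lfloor M/8\rfloor$. They form a subspace of dimension at least $|\mathcal D_+|/2$. The map $a\mapsto\sum a_dt_d$ has squared Hilbert–Schmidt norm $O(|\mathcal D_+|\gamma^2L)$. So some unit vector $a$ in this subspace has $\|\sum a_dt_d\|\lesssim\gamma\sqrt L$. Since $u_d=t_d-\sum_j\lambda_d^je_j$,
$$\Big\|\sum a_du_d\Big\|\lesssim\gamma\sqrt L+\sqrt M\,2^{-q}\lesssim\delta\sqrt L .$$
On the other hand, (10) gives $\|S\sum a_du_d\|\ge\beta/2$. Hence
$$\kappa\gtrsim\frac{\sqrt M}{\delta\sqrt L}\gtrsim\frac1{\delta\rho L}.$$

The proof applies unchanged to $A\oplus0$ with an infinite-dimensional zero summand. Replace $N$ by $N\oplus0$, and evaluate only the first component of a vector in (8) and Step 3. Estimate (6) persists because $|d|\ge h$ on $\mathcal D$. The operator $(A/3)\oplus0$ is unitarily equivalent to a finite-rank integral operator on $L_2[0,1]$. ∎

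## F. Proof of Theorem 4

*Upper bound in (a).* Let $\|T\|_F\le1$ and $\tau^2=\rho\sqrt{\log(2/\rho)}$. By Weyl's inequality, the spectral subspace for the eigenvalues with $|\lambda|>\tau$ has dimension at most $\tau^{-2}$. With respect to this subspace and its orthogonal complement,
$$T=\begin{pmatrix}T_1&T_{12}\\0&T_2\end{pmatrix},$$
where $T_2$ has spectral radius at most $\tau$.

Put $T_1$ in Schur form and conjugate by $\operatorname{diag}((2/\rho)^j)$. This is a $(0,\rho/2)$-transform $S_1$ of $T_1$, with condition number $\kappa_1\le(2/\rho)^{\tau^{-2}}$.

By (F3) and Cauchy's formula on $|z|=2\tau$, we have $\|T_2^k\|\lesssim(2\tau)^ke^{1/(2\tau^2)}$. Rota's norm [17], given by $\big(\sum_{k\ge0}(4\tau)^{-2k}\|T_2^kx\|^2\big)^{1/2}$, therefore has distortion $O(e^{1/(2\tau^2)})$. In this norm $\|T_2\|\le4\tau$. Theorem 2 then gives a $(0,\rho/2)$-transform $S_2$ of $T_2$ with $\log\kappa_2\lesssim\tau^{-2}+\tau^2/\rho^2$.

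Normalize $\|S_j^{-1}\|=1$ and set $S=\frac\rho{2\kappa_1}S_1\oplus S_2$. The off-diagonal block of $STS^{-1}$ has norm at most $\rho/2$, so $S$ is a $(0,\rho)$-transform. Its condition number is at most $2\kappa_1\kappa_2/\rho$. The choice of $\tau$ gives the claim.

*Lower bound in (a).* Let $r_j$ be the Rademacher functions, and let $k$ be the largest odd integer not exceeding $1/(12\rho)$. Consider the digraphon
$$W(u,v)=\mathbf 1\Big\{\sum_{j=1}^kr_j(u)\,r_{j+1}(v)>0\Big\}.$$
Then $T_Wr_1=0$ and $T_Wr_{j+1}=ar_j$ for $j\le k$. By symmetry and Khintchine's inequality,
$$a=\frac1{2k}\int_0^1\Big|\sum_{j\le k}r_j\Big|\ge\frac1{2\sqrt{2k}} .$$
Lemma 1 gives $\kappa_{T_W}(0,\rho)\ge(6\rho k)^{-k}\ge2^k$.

*Upper bound in (b).* Discard the singular values of $T_W$ that are at most $\delta/2$. The result is $A\oplus0$, where $A$ acts on the span of the remaining left and right singular vectors. This span has dimension $n\le8/\delta^2$, and $\|A\|_F\le1$. Apply Lemma 2 with $\delta/2$ and the probability density
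$$w(z)=\frac{\mathbf 1_{|z|\le2}}{Z(|z|^2+\delta^2)},\qquad Z=\pi\log(1+4/\delta^2).$$
The eigenvalues of $B$ lie in $|z|\le3/2$.

Let $r\to0$ in (2). A pole of $g$ of order $m$ contributes at least a constant times $r^{2/m}$ to the integral. So all poles are simple, for all choices of vectors, and $B=\sum_\lambda\lambda P_\lambda$ is diagonalizable. The area integral of $\log_+(b/|z|)$ is $\pi b^2/2$, so the limit gives
$$\sum_\lambda w(\lambda)|y^*P_\lambda x|^2\le\frac{16}{\pi\delta^2}\|x\|^2\|y\|^2 .$$
Let $m_\lambda=\operatorname{rank}P_\lambda$. Since $\|B\|_F\le1+\sqrt n\,\delta/2\le1+\sqrt2$,
$$\sum_\lambda\frac{m_\lambda}{w(\lambda)}\le Z\big(\|B\|_F^2+n\delta^2\big)\le14Z .$$
Let $\|X\|_F=\|Y\|_F=1$. Sum the first inequality over the columns of $X$ and $Y$, and apply Cauchy–Schwarz:
$$\sum_\lambda\|Y^*P_\lambda X\|_1\le\sum_\lambda\sqrt{m_\lambda}\,\|Y^*P_\lambda X\|_F\le\frac{15}\delta\sqrt{\log(1+4/\delta^2)} .$$
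By (4), this bounds the completely bounded norm of the homomorphism $(c_\lambda)\mapsto\sum c_\lambda P_\lambda$, with the supremum norm on its domain. Then (F2) makes all the $P_\lambda$ orthogonal. Extend the transform to the zero summand as in Appendix D.

*Lower bound in (b).* We may assume $\delta\le1/32$. Let $k$ be the largest integer for which $m:=k2^{k+1}\le1/(8\delta)$, and let $T$ be the shift of Example 1. On the circle $|z|=1/(2k)$ we have $\|(z-T)^{-1}\|\le m$. If $\|B-T\|\le\delta$, the Neumann series gives $\|(z-B)^{-1}-(z-T)^{-1}\|\le m/7$ on this circle. Consider
$$J(B)=\frac1{2\pi i}\oint_{|z|=1/(2k)}(2kz)^{k-1}(z-B)^{-1}dz .$$
We have $\|J(T)\|=\|(2kT)^{k-1}\|=2^{k-1}$, and so $\|J(B)\|\ge2^{k-1}-2^k/7\ge2^k/3$.

If $SBS^{-1}$ is diagonal, then $SJ(B)S^{-1}$ is a diagonal contraction. By the maximality of $k$,
$$\|S\|\|S^{-1}\|\ge\frac{2^k}3\gtrsim\frac1{\delta\log(2/\delta)}.\qquad∎$$
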